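# A Logarithm Barrier Gives Markovian FIFO Window Networks a Size-Independent Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convergence theorems for traffic management usually treat traffic as a fluid. We study window flow control packet by packet, in networks of FIFO links with arbitrary fixed routes and exponential service and propagation times. Each link serves its queue at the effective capacity that the logarithm barrier of the LBMP protocol prescribes. We prove that with barrier parameter one, the network approaches equilibrium in relative entropy at a rate determined by local quantities alone: the hop count, the number of packets that can use a link, and the round-trip, propagation and transmission times. For fixed values of these, a network with $N$ packets converges from any state in time $O(\log N)$. The barrier cannot be dropped. We construct networks with $L$ links whose queue lengths need time $\Omega(L)$ to converge without it, and time polylogarithmic in $L$ with it, at a vanishing cost in throughput. Finally, for logarithmic utilities and synchronized window updates, we obtain a window-based multipath protocol with a packet-level bound on its utility loss and running time.

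**Index Terms**—Traffic management, logarithm barrier, window flow control, closed queueing networks, mixing time, multipath routing.

## 1 Introduction

Network utility maximization describes congestion control and routing as a distributed computation in which queues act as prices. It is therefore important to know whether the prices settle, and how the time they take grows with the network.

Xu, Liu, Liu and Zhang [1] proposed the Logarithm-Barrier-based Multipath Protocol (LBMP) to obtain the convergence guarantee that TRUMP [2] lacks. LBMP adds $w_l\ln(c_l-y_l)$ to the utility for each link of capacity $c_l$ and load $y_l$. A link with price $p_l$ then offers the effective capacity $c_l-w_l/p_l$. Their experiments show convergence slowing as $w_l$ decreases. Their proof covers a fluid iteration without feedback delay and gives no rate. They name a window-based version as future work.

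In a window-based network the prices are random queue lengths, and each packet returns only after waiting behind packets of other flows. The equilibrium of the standard Markov model has been known since the 1970s [3]. To our knowledge, no bound polynomial in the network size was known on the time to reach it when links are FIFO and routes are arbitrary.

We show that the barrier governs this time. In the Markov model of Section 2.1 we prove the following.

1. With $w_l=1$, relative entropy decays at a rate that depends only on local parameters (Theorem 6). The same theorem gives a polynomial bound for ordinary FIFO links, $w_l=0$, with an extra factor $L$.
2. This factor is necessary. On one family of networks, changing $w_l$ from zero to one reduces the convergence time from $\Omega(L)$ to $O(\log^6 L)$, while total throughput stays within a fraction $O(1/\log^2L)$ of its maximum (Theorem 7).
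3. For logarithmic utilities, a synchronized window update with no stepsize approximately solves the multipath utility maximization problem in this stochastic network (Theorem 8).

Section 2 sets out the model and earlier work. Section 3 derives an entropy inequality from the barrier, and Section 4 converts it into a convergence rate. Sections 5 and 6 contain the lower bound and the protocol. Section 7 concludes.

## 2 Background and Related Work

### 2.1 Network Model

There are $L$ links. Link $l$ has capacity $c_l>0$ and barrier parameter $w_l\ge0$. Under window control each acknowledgment releases a new packet, so we regard a packet and its successors as one circulating *token*.

There are $N$ tokens. Token $i$ has a nonempty route of at most $h$ distinct links, and we write $l\in i$ if the route contains $l$. After its last link, the token waits *at its source* for an exponential time of mean $d_i>0$, which represents the propagation delay. It then starts its route again.

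Each link is a FIFO queue with an unlimited buffer. When it holds $m$ tokens, it completes a service at rate
$$\varphi_l(m)=\frac{c_l\,m}{m+w_l},\qquad \varphi_l(0)=0. \tag{1}$$
This is LBMP's effective capacity $c_l-w_l/p_l$ at the price $p_l=(m+w_l)/c_l$. For $w_l=0$ it is an ordinary exponential server. The state $\sigma$ lists the tokens in each queue in order, and $m_l$ denotes the length of queue $l$.

Let $B_l\ge1$ be the number of tokens whose route contains $l$. Put
$$H_l=\sum_{k=1}^{B_l}\frac1k,\qquad D_l=\sum_{k=1}^{B_l}\frac1{\varphi_l(k)}=\frac{B_l+w_lH_l}{c_l},\qquad T_i=d_i+\sum_{l\in i}D_l .$$
Thus $T_i$ is a worst-case mean round-trip time. The *local parameters* are $h$ and
$$B=\max_l B_l,\quad \bar w=\max_l w_l,\quad T=\max_i T_i,\quad \gamma=\max_i\frac{T_i}{d_i},\quad \Theta=2+\ln\max\Big\{\gamma,\ \max_{i,\,l\in i}c_lT_i\Big\}.$$
For $l\in i$ and $1\le m\le B_l$ we have
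$$m/\varphi_l(m)\le D_l,\qquad B_l\le c_lT_i,\qquad H_l\le\Theta. \tag{2}$$

We write $\mathrm{KL}$ for relative entropy. For a positive random variable $g$, let
$$\mathrm{Ent}(g)=\mathbb E\Big[g\ln\frac{g}{\mathbb Eg}\Big],\qquad \mathrm{Ent}(g\mid Y)=\mathbb E\Big[g\ln\frac{g}{\mathbb E[g\mid Y]}\Big].$$
We often use the elementary inequality
$$K(a,b):=a\ln(a/b)-a+b\ \ge\ (\sqrt a-\sqrt b)^2=:\psi(a,b). \tag{3}$$
The *mixing time* is the first time at which the law of the state is within $1/4$ of equilibrium in total variation, from every initial state.

### 2.2 Convergence of Window Flow Control: An Overview

Mo and Walrand [4] and Massoulié and Roberts [5] related windows to proportional fairness in fluid models. For the Markov model, Walton [6] proved that equilibrium throughputs become proportionally fair as the windows grow. Anselmi, D'Auria and Walton [7] proved convergence of the fluid limit under processor sharing. These results do not bound the mixing time of a finite network.

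Quantitative results exist for a single class of indistinguishable customers, that is, for zero-range processes. Morris [8] estimated the spectral gap for constant service rates on the complete graph and the torus. Hermon and Salez [9] proved size-independent entropy decay for mean-field routing when the increments of the service rates are bounded above and away from zero. With many routes and FIFO service, the order within each queue also matters, and only the head of a queue can move.

Our proofs borrow several ideas.

- The integral representation in Lemma 2 goes back to McKenna and Mitra [10].
- Bauerschmidt and Bodineau [11] proved an entropy inequality by writing a measure as a log-concave mixture of product measures.
- The transport step follows the method of Cordero-Erausquin [12]. Triangular maps were used for Gibbs samplers in [13].
- Adding a correction term to the entropy is the method of hypocoercivity [14]. Systems that differ by one particle are also compared in [9].

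Our mixing measure is not uniformly log-concave, so the usual curvature argument does not apply. The new steps are to use the barrier in its place and to construct the correction term for FIFO queues.

## 3 The Logarithm Barrier at Packet Level

### 3.1 Primal Variables: Tokens

The classical product-form distribution [3] is
$$\pi(\sigma)\ \propto\prod_{i\text{ at its source}}d_i\ \prod_l\prod_{k=1}^{m_l}\frac1{\varphi_l(k)}. \tag{4}$$

We describe the transitions into $\sigma$ by *undo moves* $v$, each with a resulting state $v\sigma$ and a rate $\lambda_v(\sigma)$.

- For a nonempty link $l$, move $l$ returns the last token of $l$ to the head of its previous link, or to its source if $l$ is its first link. The rate is $\varphi_l(m_l)$.
- For a token $i$ at its source, move $i$ returns it to the head of its last link. The rate is $1/d_i$.

Let $\sigma^i$ be the state obtained by placing token $i$ at its source and keeping all other tokens in order.

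**Lemma 1.** *The transitions into $\sigma$ are those from the states $v\sigma$, and their flux under $\pi$ is $\pi(\sigma)\lambda_v(\sigma)$. The law $\pi$ is stationary. Given $\sigma^i$, token $i$ is at its source with probability at least $1/\gamma$, and in each possible position with probability at least $e^{2-\Theta}$. Moreover, $\min\pi\ge e^{N(2-\Theta)}$.*

**Proof.** The flux formula follows from (4). The total rate of leaving $\sigma$ equals $\sum_v\lambda_v(\sigma)$, so $\pi$ is stationary.

Insert token $i$ into a configuration of other tokens. The weight (4) is multiplied by $d_i$ if it goes to its source. It is multiplied by $1/\varphi_l(m)$ for each of the $m$ positions in a link that held $m-1$ tokens. By (2) these factors sum to at most $T_i$, and each is at least $e^{2-\Theta}T_i$. This gives the conditional bounds. Inserting all tokens one at a time gives the last bound. □

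### 3.2 Dual Variables: Prices

Let $q_i(\mathbf p)=d_i+\sum_{l\in i}p_l$, and define a probability density on $(0,\infty)^L$ by
$$\nu(\mathbf p)\ \propto\ \prod_iq_i(\mathbf p)\prod_lp_l^{w_l}e^{-c_lp_l}. \tag{5}$$
Where $p_l\ge w_l/c_l$ for all $l$, the function $-\ln\nu$ is, up to a constant, LBMP's dual objective for token utilities $\ln z_i-d_iz_i$.

Draw $\mathbf p$ from $\nu$. Given $\mathbf p$, let each token independently choose a *stage*: its source with probability $d_i/q_i$, or link $l\in i$ with probability $p_l/q_i$. Give it also an independent uniform mark, and let $\omega_i$ be the pair of stage and mark. Sorting each queue by marks produces a state $\sigma$.

**Lemma 2.** *This state has law $\pi$. Given $\sigma$, the prices are independent, and $p_l$ is Gamma distributed with shape $m_l+w_l+1$ and rate $c_l$. The stationary throughput of token $i$ is $\mathbb E[1/q_i(\mathbf p)]$.*

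**Proof.** The joint density of $(\sigma,\mathbf p)$ is proportional to
$$\prod_{i\text{ at its source}}d_i\ \prod_l\frac{p_l^{m_l+w_l}e^{-c_lp_l}}{m_l!}.$$
This gives the conditional law, and integration over $\mathbf p$ gives (4). Token $i$ is at its source with probability $\mathbb E[d_i/q_i]$ and leaves at rate $1/d_i$. □

### 3.3 Barrier Parameters versus Entropy

The next theorem bounds the distance from equilibrium by a sum over single tokens. Inequalities of this kind are called approximate tensorization of entropy.

**Theorem 3.** *Suppose all $w_l>0$, and let $\kappa=\max_lB_l/w_l$. For every positive function $g$ of the state,*
$$\mathrm{Ent}(g)\le(1+2\kappa)\sum_i\mathrm{Ent}(g\mid\sigma^i)\quad\text{under }\pi.$$

**Proof.** Normalize $\mathbb Eg=1$. Weight the joint law of Section 3.2 by $g(\sigma)$, and denote the resulting expectation and price density by $\mathbb E'$ and $\nu'$. The law of the prices given $\sigma$ is unchanged.

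Let $\pi_i(\cdot\mid\mathbf p)$ and $\pi_i'(\cdot\mid\mathbf p)$ be the conditional laws of the stage of token $i$ before and after weighting. Put $\Delta_i(\mathbf p)=\mathrm{KL}(\pi_i'\,\|\,\pi_i)$.

*Step 1: reduction to prices.* By the chain rule,
$$\mathrm{Ent}(g)=\mathrm{KL}(\nu'\|\nu)+\mathrm{Ent}(g\mid\mathbf p).$$
The $\omega_i$ are independent given $\mathbf p$. Write $\omega_{-i}$ for all of them except $\omega_i$. Tensorization and convexity of entropy give, respectively,
$$\mathrm{Ent}(g\mid\mathbf p)\le\sum_i\mathrm{Ent}(g\mid\mathbf p,\omega_{-i}),\qquad \mathbb E'\Delta_i\le\mathrm{Ent}(g\mid\mathbf p,\omega_{-i}).$$
Since $\sigma^i$ is a function of $\omega_{-i}$, we have $\mathrm{Ent}(g\mid\mathbf p,\omega_{-i})\le\mathrm{Ent}(g\mid\sigma^i)$. It remains to prove
$$\mathrm{KL}(\nu'\|\nu)\le2\kappa\sum_i\mathbb E'\Delta_i. \tag{6}$$

*Step 2: transport.* Both $\nu$ and $\nu'$ are finite mixtures of products of Gamma densities, so they are smooth and positive. Let $\mathcal T$ be the Knothe map from $\nu'$ to $\nu$, obtained by matching successive conditional quantiles. It is smooth and triangular, with $\partial_l\mathcal T_l>0$ and
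$$\nu'(\mathbf p)=\nu(\mathcal T(\mathbf p))\prod_l\partial_l\mathcal T_l(\mathbf p).$$
Put $r_l=\mathcal T_l/p_l$, and put $r_0=1$ for the source stage. Define
$$a_i=\sum_k\pi_i(k\mid\mathbf p)\,r_k=\frac{q_i(\mathcal T(\mathbf p))}{q_i(\mathbf p)},\qquad b_i=\sum_k\pi_i'(k\mid\mathbf p)\,r_k .$$
By (5) and $\ln u\le u-1$,
$$\ln\frac{\nu'}{\nu}\le\sum_i\ln a_i+\sum_l\big[w_l\ln r_l+\partial_l\mathcal T_l-1-c_l(\mathcal T_l-p_l)\big]. \tag{7}$$

Condition on $\sigma$ and on the prices other than $p_l$, and integrate by parts against the Gamma density of $p_l$. The boundary term at zero vanishes because $w_l>0$ and $\mathcal T_l$ is positive and increasing. The term at infinity vanishes along a sequence because $\mathbb E'\mathcal T_l=\mathbb Ep_l<\infty$. We obtain
$$\mathbb E'\big[\partial_l\mathcal T_l+(m_l+w_l)r_l\big]=c_l\,\mathbb E'\mathcal T_l .$$
Both terms on the left are nonnegative, hence integrable. Also $c_l\mathbb E'p_l=\mathbb E'[m_l+w_l+1]$, so
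$$\mathbb E'\big[\partial_l\mathcal T_l-1-c_l(\mathcal T_l-p_l)\big]=\mathbb E'\big[(m_l+w_l)(1-r_l)\big].$$
Finally, $\mathbb E'[\sum_lm_l(1-r_l)\mid\mathbf p]=\sum_i(1-b_i)$. Thus (7) yields
$$\mathrm{KL}(\nu'\|\nu)\le\mathbb E'\Big[\sum_i(\ln a_i+1-b_i)-\sum_lw_lK(1,r_l)\Big]. \tag{8}$$
The last sum is the contribution of the barrier.

*Step 3: one token.* Fix $i$ and $\mathbf p$. Let $s_-$ and $s_+$ be the least and greatest values of $\sqrt{r_k}$ over the stages of $i$. Then $|r_k-s_-s_+|\le(s_+-s_-)\sqrt{r_k}$. By Cauchy–Schwarz, the triangle inequality and (3),
$$a_i-b_i=\sum_k\Big(\sqrt{\pi_i(k)}-\sqrt{\pi_i'(k)}\Big)\Big(\sqrt{\pi_i(k)}+\sqrt{\pi_i'(k)}\Big)(r_k-s_-s_+)\le(s_+-s_-)\sqrt{\Delta_i}\,\big(\sqrt{a_i}+\sqrt{b_i}\big).$$
Since $\ln a\le2\sqrt a-2$ and $1+b\ge2\sqrt b$, it follows that
$$\ln a_i+1-b_i\le2\big(\sqrt{a_i}-\sqrt{b_i}\big)\le2(s_+-s_-)\sqrt{\Delta_i}\le2\kappa\Delta_i+\frac{(s_+-s_-)^2}{2\kappa}.$$
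Moreover,
$$(s_+-s_-)^2\le2\sum_{l\in i}(\sqrt{r_l}-1)^2\le2\sum_{l\in i}K(1,r_l).$$
When we sum over $i$, the term $K(1,r_l)$ receives the coefficient $B_l/\kappa\le w_l$. The barrier term in (8) absorbs it, and (6) follows. □

**Corollary 4.** *For all $w_l\ge0$ we have $\mathrm{Ent}(g)\le C\sum_i\mathrm{Ent}(g\mid\sigma^i)$, where*
$$C=\min\Big\{1+2\max_l\frac{B_l}{w_l},\ 7BL\Theta\Big\}. \tag{9}$$

**Proof.** Only the second bound needs proof. We use the perturbation argument of Holley and Stroock [15]. Increase every $w_l$ by $1/(L\Theta)$. By (2), each weight in (4) is multiplied by a factor in $[1,e]$.

Up to normalization of the weights, $\mathrm{Ent}(g)$ is the minimum of $\sum_\sigma\pi(\sigma)K(g(\sigma),f)$ over constants $f$. Likewise, $\mathrm{Ent}(g\mid\sigma^i)$ is the minimum over functions $f$ of $\sigma^i$. Both are monotone in the weights. Theorem 3 therefore gives the constant $e(1+2BL\Theta)\le7BL\Theta$. □

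## 4 Convergence Analysis

Let $g=g_t$ be the density of the state at time $t$ with respect to $\pi$, and assume for now that it is positive. By Lemma 1,
$$\dot g(\sigma)=\sum_v\lambda_v(\sigma)\big[g(v\sigma)-g(\sigma)\big],$$
and hence
$$-\frac{d}{dt}\mathrm{Ent}(g)=I:=\sum_{\sigma,v}\pi(\sigma)\lambda_v(\sigma)K_v(\sigma),\qquad K_v(\sigma):=K\big(g(v\sigma),g(\sigma)\big). \tag{10}$$

Corollary 4 concerns relocating an arbitrary token, which a FIFO queue cannot do in one transition. We bridge this gap by following how the effect of removing a token evolves in time.

### 4.1 Removing One Token

Put $\psi_i(\sigma)=\psi(g(\sigma),g(\sigma^i))$ and $S=\sum_i\mathbb E_\pi\psi_i$. Note that $\psi_i=0$ when $i$ is at its source.

**Lemma 5.** *There are functions $W_i$ of the state, with $0\le W_i\le eT_i$, such that $\Psi=\sum_i\mathbb E_\pi[W_i\psi_i]$ satisfies*
$$\dot\Psi\le-\tfrac12S+MI,\qquad M=4e\gamma T\big(\gamma+h\Theta(1+\bar w)\big).$$

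**Proof.** Set $\delta=1/(h\Theta)$. The function $\psi$ is jointly convex, and for $0<\theta\le1$,
$$\psi(a,b')\le(1+\theta)\psi(a,b)+\frac2\theta\,\psi(b,b'). \tag{11}$$

*Step 1: the derivative of $\psi_i$.* Suppose that in $\sigma$ token $i$ is in link $l$, which holds $m$ tokens. Put $a=g(\sigma)$ and $b=g(\sigma^i)$. Then $\dot\psi_i(\sigma)=\dot a\,\partial_a\psi+\dot b\,\partial_b\psi$. We group the terms by undo move.

(i) Each move $v\ne l$ of $\sigma$ is also a move of $\sigma^i$ with the same rate, and $(v\sigma)^i=v(\sigma^i)$. By convexity it contributes at most
$$\lambda_v(\sigma)\big[\psi_i(v\sigma)-\psi_i(\sigma)\big].$$

(ii) Move $l$ has rate $\varphi_l(m)$ in $\sigma$ and rate $\varphi_l(m-1)=(1-s)\varphi_l(m)$ in $\sigma^i$, where $0\le s\le1/m$ by (1). Put $a'=g(l\sigma)$ and, if $m\ge2$, $b'=g(l(\sigma^i))$. By convexity the contribution is at most
$$\varphi_l(m)\big[(1-s)\psi(a',b')+s\,\psi(a',b)-\psi(a,b)\big].$$
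If $i$ is not last in the queue, then $\psi_i(l\sigma)=\psi(a',b')$. If $i$ is last, then $(l\sigma)^i=\sigma^i$, so $\psi_i(l\sigma)=\psi(a',b)$. In either case, apply (11) and (3) to the other of these two terms. The contribution is at most
$$\varphi_l(m)\Big[(1+\delta\chi)\psi_i(l\sigma)-\psi_i(\sigma)+\frac{2\chi}{\delta}K_l(\sigma^i)\Big]. \tag{12}$$
Here $\chi=1/m$ if $i$ is not last, and $\chi=1$ if $i$ is last and $m\ge2$. If $m=1$, then $s=1$, so we take $\chi=0$ and the last term is absent.

(iii) The state $\sigma^i$ has the additional move $i$. By convexity and (11) with $\theta=d_i/(2T_i)$, it contributes at most
$$\frac{\psi_i(\sigma)}{2T_i}+\frac{4\gamma}{d_i}K_i(\sigma^i). \tag{13}$$

*Step 2: the weights.* Suppose $i$ is in position $k$ of link $l$, counted from the head, with $k'$ tokens behind it. With $l'$ ranging over the later links of its route, define
$$V_i=\sum_{j=1}^{k}\frac1{\varphi_l(j)}+\sum_{l'}D_{l'},\qquad u_i=\sum_{j=k'+2}^{B_l}\frac1j+\sum_{l'}H_{l'},\qquad W_i=e^{\delta u_i}V_i .$$
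When $i$ is at its source, set $V_i=W_i=0$. Since $V_i\le T_i$ and $0\le u_i\le h\Theta$, we have $W_i\le eT_i$.

Let $Q(\sigma,\sigma')$ denote the transition rates of the network. A service at $l$ has rate $\varphi_l(m)$ and lowers $V_i$ by at least $1/\varphi_l(k)\ge1/\varphi_l(m)$. No other transition changes $V_i$. Hence, whenever $i$ is in a link,
$$\sum_{\sigma'}Q(\sigma,\sigma')\big[V_i(\sigma')-V_i(\sigma)\big]\le-1. \tag{14}$$

Multiply the bounds of Step 1 by $\pi(\sigma)W_i(\sigma)$ and sum over $\sigma$. By the flux formula of Lemma 1, for a state $\sigma$ with $i$ in a link, the total coefficient of $\pi(\sigma)\psi_i(\sigma)$ is
$$\sum_{\sigma'}Q(\sigma,\sigma')\big[(1+\delta\chi)W_i(\sigma')-W_i(\sigma)\big]+\frac{W_i(\sigma)}{2T_i}. \tag{15}$$
Here $\chi$ can be nonzero for only two kinds of transition $\sigma\to\sigma'$.

- Another token joins the queue of $i$, making its length $m$. Then $\chi=1/m$, and $u_i$ falls by $1/(k'+2)\ge1/m$.
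- Token $i$ enters its next link. Then $\chi\le1$, and $u_i$ falls by at least one.

No transition increases $u_i$ while $i$ remains in a link. In every case, therefore,
$$(1+\delta\chi)W_i(\sigma')\le e^{\delta u_i(\sigma)}V_i(\sigma').$$
By (14), the coefficient (15) is at most $e^{\delta u_i(\sigma)}(-1+\frac12)\le-\frac12$. This gives the term $-S/2$.

*Step 3: the error terms.* Fix a state $\zeta$ and a link $l$ holding $m-1\ge1$ tokens in $\zeta$. Let $i$ be at its source in $\zeta$, with $l\in i$. There are $m$ states $\sigma$ with $\sigma^i=\zeta$ and $i$ in $l$. Each has $\pi(\sigma)\varphi_l(m)=\pi(\zeta)/d_i$, and their values of $\chi$ sum to less than two. Their weighted error terms from (12) therefore total at most
$$4e\gamma h\Theta\,\pi(\zeta)K_l(\zeta).$$
The number of such tokens $i$ is at most
$$B_l\le c_lT=(1+w_l)\varphi_l(1)\,T\le(1+\bar w)\,T\lambda_l(\zeta).$$
Together they contribute at most $M\pi(\zeta)\lambda_l(\zeta)K_l(\zeta)$.

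For (13), the states with $\sigma^i=\zeta$ have total probability at most $\gamma\pi(\zeta)$. Their weighted error terms total at most
$$4e\gamma^2T\,\pi(\zeta)K_i(\zeta)/d_i\le M\pi(\zeta)\lambda_i(\zeta)K_i(\zeta).$$
Summing over $\zeta$ and its moves gives at most $MI$. □

### 4.2 The Convergence Rate

**Theorem 6.** *In every network of Section 2.1, and from every initial law, the law $\rho_t$ of the state satisfies*
$$\mathrm{KL}(\rho_t\|\pi)\le N\Theta\,e^{-t/\tau},\qquad \tau=33\,C\,\Theta\,\gamma\,T\big(\gamma+h\Theta(1+\bar w)\big),$$
*with $C$ given by (9). The mixing time is at most $\tau\ln(8N\Theta)$. If every $w_l=1$, then $C\le1+2B$, so $\tau$ is bounded in terms of the local parameters alone.*

**Proof.** By continuity we may assume $g_0>0$, which implies $g_t>0$.

We use the following result of Diaconis and Saloff-Coste [16, Theorem A.1]. A probability law on a finite set with smallest atom $\mu_*\le1/2$ satisfies
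$$\mathrm{Ent}(f^2)\le\frac{\ln(1/\mu_*-1)}{1-2\mu_*}\,\mathrm{Var}(f),$$
where the constant is read as $2$ at $\mu_*=1/2$. This constant is at most $2+\ln(1/\mu_*)$.

Apply this conditionally on $\sigma^i$, with $f=\sqrt g$. By Lemma 1 the constant is at most $\Theta$. The conditional variance is at most the conditional mean of $\psi_i$. Corollary 4 now gives $\mathrm{Ent}(g)\le C\Theta S$.

Let $\mathcal E=\Psi+M\,\mathrm{Ent}(g)$. By (10) and Lemma 5, $\dot{\mathcal E}\le-S/2$. Also
$$\mathcal E\le(eT+MC\Theta)S\le\tfrac32MC\Theta S.$$
Since $3MC\Theta\le\tau$, we obtain $\mathcal E(t)\le\mathcal E(0)e^{-t/\tau}$.

It remains to bound $\mathcal E(0)$. Lemma 1 gives $\mathrm{Ent}(g_0)\le N(\Theta-2)$. From $\psi(a,b)\le a+b$ we get, at time zero,
$$\mathbb E_\pi\psi_i\le\rho_0(i\text{ in a link})+\gamma\,\rho_0(i\text{ at its source})\le\gamma.$$
Thus $\Psi(0)\le eT\gamma N\le MN$, and $\mathcal E(0)\le MN\Theta$. This proves the entropy bound. Pinsker's inequality gives the mixing time. □

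When $w_l=1$ and $h,\gamma$ are bounded, the mixing time is $O(B\Theta^2\log(N\Theta))$ worst-case round-trip times, whatever the topology.

## 5 Convergence without the Barrier

For $w_l=0$, the constant (9) contains the number of links. We now show that this dependence is real.

Take a complete binary tree of depth $n\ge5$ and an integer $k\ge512n^2$, and put $a=k+1$.

- Each of the $L=2^{n+1}-1$ vertices is a link, with capacity equal to its degree. Call it even or odd according to its depth.
- Each of the $R=L-1$ edges is a path, which visits its even endpoint and then its odd endpoint.
- Each path carries $k$ tokens and has propagation delay $d=a/2$.

The even links have total capacity $R$, as do the odd links. The maximum total throughput is $R$.

**Theorem 7.** *On this network:*

1. *if every $w_l=0$, the mixing time is at least $2^{-19}(L-1)k^2$;*
2. *if every $w_l=1$, the mixing time is $O(k^2\log^2k\,\log(Lk))$, and the stationary total throughput is at least $\big(1-\frac6{k-1}\big)R$.*

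**Proof.** 1) We show that the number $F$ of tokens in odd links is widely spread in equilibrium but changes slowly.

*The price distribution.* Use as coordinates the root price $\xi$ and the path prices $q_j$. This is an invertible affine change of variables, and $\sum_lc_lp_l=\sum_j(q_j-d)$. Working down the tree,
$$p_l=\xi+Y_l\quad(l\text{ even}),\qquad p_l=a/2-\xi+Y_l\quad(l\text{ odd}),$$
where $Y_l$ is a signed sum of at most $n$ distinct terms $q_j-a$.

By (5), $\nu$ is therefore obtained as follows. Take Lebesgue measure for $\xi$ and independent Gamma variables $q_j$ of shape $a$ and rate one. Restrict $\xi$ to the interval $\mathcal I(\mathbf q)$ on which all prices are positive. Divide by $Z=\mathbb E_0|\mathcal I(\mathbf q)|$, where $\mathbb E_0$ refers to the independent variables.

The interval has length at least $a/2-2\max_l|Y_l|$. For $0<s\le1/2$ we have $\mathbb E_0e^{\pm s(q_j-a)}\le e^{as^2}$. Taking $s=1/(16n)$ gives
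$$\mathbb E_0\max_l|Y_l|\le\frac{\ln(2L)+nas^2}{s}\le16n(n+2)+\frac a{16}\le\frac a8 .$$
Thus $Z\ge a/4$. Consequently,
$$\text{an event confining }\xi\text{, for each }\mathbf q\text{, to an interval of length }\ell\text{ has probability at most }4\ell/a. \tag{16}$$

*The spread of $F$.* Let $G=\sum_{l\text{ odd}}c_lp_l$. It equals $-R\xi$ plus a function of $\mathbf q$. By Lemma 2, given the state, its mean and variance both equal $F$ plus the number of odd links. This is at most $Rk+L=Ra+1$.

Put $r=Ra/128$, and note that $Ra\ge2^{18}$. By (16) and Chebyshev's inequality, for every $f$,
$$\pi(|F-f|\le r)\le\frac{16r}{Ra}+\frac{Ra+1}{r^2}\le\frac14. \tag{17}$$

*The drift of $F$.* Let $A_0$ and $A_1$ be the total capacities of the empty even links and the empty odd links. Even services raise $F$ by one and odd services lower it by one, so its drift is $A_1-A_0$.

Given the state, an empty link has an exponential price of rate $c_l$. By (16),
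$$\mathbb E_\pi\big[1-e^{-\varepsilon A_0}\big]\le\nu\Big(\min_{l\text{ even}}p_l\le\varepsilon\Big)\le\frac{4\varepsilon}a .$$
Letting $\varepsilon\to0$ gives $\mathbb E_\pi A_0\le4/a$. The same argument applies to $A_1$. The martingale part of $F$ has variance at most $2Rt$ at time $t$. In the stationary network, therefore,
$$\mathbb E|F(t)-F(0)|\le\sqrt{2Rt}+8t/a .$$
At the mixing time, (17) implies that $|F(t)-F(0)|>r$ with probability at least $1/2$. The left side is then at least $r/2$, so
$$t\ge\min\Big\{\frac{r^2}{32R},\frac{ar}{32}\Big\}=2^{-19}Ra^2 .$$

2) Here $h=2$, $B=3k$, $T\le5k$, $\gamma\le10$ and $\Theta=O(\log k)$. Theorem 6 gives the mixing time.

Let $z\le1$ be the mean throughput per path. The links hold $R(k-dz)$ tokens on average, so Lemma 2 gives $\sum_lc_l\mathbb Ep_l=R(k-dz)+2L$. The average of $\mathbb Eq_j$ over paths is thus at most $k+d(1-z)+3$. By Lemma 2 and Jensen's inequality,
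$$z\,\big(k+d(1-z)+3\big)\ge k.$$
Hence $(1-z)(k-d)\le3$, which is the claim. □

For $k=512n^2$ the two mixing times are $\Omega(L)$ and $O(\log^6L)$. The slow quantity in part 1 is the location of the backlog, and hence the link prices. We do not claim that throughputs converge slowly.

## 6 A Window-Based Multipath Protocol

### 6.1 Distributed Algorithm

Source $s$ has weight $\alpha_s>0$ and $k_s$ paths, written $j\in s$. Path $j$ has propagation delay $d_j>0$, and there are $R$ paths in all. We consider the problem of [1] with logarithmic utilities:
$$\max_{\mathbf z\ge0}\ U(\mathbf z)=\sum_s\alpha_s\ln x_s,\quad x_s=\sum_{j\in s}z_j,\qquad\text{subject to }\sum_{j:\,l\in j}z_j\le c_l\ \text{ for all }l. \tag{18}$$

All links use (1) with $w_l=1$. Time is divided into synchronized epochs. Path $j$ keeps a real window $n_j$, initially $\alpha_s/k_s$, and uses $\lceil n_j\rceil$ tokens. New tokens start at the source, and surplus tokens are withdrawn on reaching it.

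**Link update.** At the end of an epoch, link $l$ reports $\hat p_l=(m_l+2)/c_l$. We assume that the sources have these reports when the next epoch starts.

**Source update.** Source $s$ computes
$$\hat q_j=d_j+\sum_{l\in j}\hat p_l,\qquad\hat z_j=\frac{n_j}{\hat q_j},\qquad\beta_s=\frac{\alpha_s}{\sum_{j\in s}\hat z_j},\qquad n_j\leftarrow(d_j+\beta_s)\,\hat z_j . \tag{19}$$

This is the FAST TCP update [17] with unit gain, with the backlog target $\alpha_s$ divided among paths in proportion to their rates. Splitting by rate shares also appears in [18].

Let $P_j=\sum_{l\in j}2/c_l$. The new window is at most $n_jd_j/(d_j+P_j)+\alpha_s$. By induction,
$$n_j\le\bar n_j:=\alpha_s(1+d_j/P_j).$$
Below, $N,T,\Theta$ and $\tau$ are evaluated with $\lceil\bar n_j\rceil$ tokens on each path. They bound the corresponding values in every epoch.

### 6.2 Optimality

Let $\mathbf z^*$ solve (18). Put $A=\sum_s\alpha_s$ and $\Lambda=R+2L$. Let $\mathbf z(t)$ be the vector of stationary throughputs for the windows of epoch $t$. It is feasible for (18).

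**Theorem 8.** *Let $0<\varepsilon,\eta\le1$. Run the protocol for*
$$J=\Big\lceil\varepsilon^{-1}\max_{s,\,j\in s}\ln\big(k_s(1+d_j/P_j)\big)\Big\rceil$$
*epochs, each of length at least*
$$2T\lceil\log_2(2NJ/\eta)\rceil+\tau\ln(2N\Theta J^2/\eta^2).$$
*Then, given the past, each epoch ends within $\eta/J$ of its equilibrium in total variation. For every $\theta>1$, with probability at least $1-\eta-1/\theta$,*
$$\frac1J\sum_{t=1}^J\big[U(\mathbf z^*)-U(\mathbf z(t))\big]\le\theta\Big[\Lambda+2\varepsilon\Big(A+\Lambda+\sum_jd_jz_j^*\Big)\Big].$$

**Proof.** By (14), a token reaches its source in mean time at most $T$ from any state. It therefore does so within each period of length $2T$ with probability at least $1/2$. After the first part of an epoch, all surplus tokens are gone, except with probability at most $\eta/(2J)$. Theorem 6 and Pinsker's inequality, applied to the second part, prove the first claim.

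We can thus couple the run with an ideal run whose reports are drawn exactly from the current equilibrium. The two agree with probability at least $1-\eta$. The utility gaps are nonnegative, so by Markov's inequality it suffices to bound their expected average in the ideal run. Write $\langle\cdot\rangle$ for the expected average over its $J$ epochs.

*Backlog.* By Lemma 2, $\hat q_j=\mathbb E[q_j\mid\sigma]$. Jensen's inequality gives
$$z_j(t)=\lceil n_j\rceil\,\mathbb E[1/q_j\mid\text{past}]\ge\mathbb E[\hat z_j\mid\text{past}]. \tag{20}$$
Path $j$ has $\lceil n_j\rceil-d_jz_j(t)$ tokens in links on average. By (19),
$$\sum_jn_j(t+1)=A+\sum_jd_j\hat z_j(t)\ge A=\sum_jn_j(1).$$
Telescoping gives
$$\Big\langle\sum_lm_l\Big\rangle\le R+\Big\langle\sum_j(n_j-d_j\hat z_j)\Big\rangle\le R+A.$$
Hence $\sum_lc_l\langle\hat p_l\rangle\le A+\Lambda$.

*Path prices.* The update multiplies $n_j$ by $(d_j+\beta_s)/\hat q_j$. Since $n_j(J+1)/n_j(1)\le k_s(1+d_j/P_j)$, we have
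$$\langle\ln(d_j+\beta_s)\rangle\le\varepsilon+\langle\ln\hat q_j\rangle .$$
Let $\tilde\beta_s=\exp\langle\ln\beta_s\rangle$. The function $u\mapsto\ln(d_j+e^u)$ is convex and the logarithm is concave. For every $j\in s$, therefore,
$$\tilde\beta_s\le e^\varepsilon\sum_{l\in j}\langle\hat p_l\rangle+(e^\varepsilon-1)d_j .$$

*Utility.* Using (20), $\ln u\le u-1$ and the feasibility of $\mathbf z^*$,
$$\langle U(\mathbf z^*)-U(\mathbf z(t))\rangle\le\sum_s\alpha_s\ln\frac{x_s^*\tilde\beta_s}{\alpha_s}\le\sum_sx_s^*\tilde\beta_s-A\le e^\varepsilon(A+\Lambda)+(e^\varepsilon-1)\sum_jd_jz_j^*-A .$$
The theorem follows from $e^\varepsilon-1\le2\varepsilon$. □

The term $\Lambda$ equals the usual duality-gap bound $\mu R+\sum_lw_l$ for the barrier problem of [1], with $\mu=1$ and $w_l=2$. Scaling all the $\alpha_s$ up leaves $\mathbf z^*$ unchanged and makes $\Lambda/A$ small, at the cost of longer queues. For fixed local parameters and fixed $J$ and $\eta$, the total running time is $O(\log N)$.

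## 7 Conclusion and Future Work

In Markovian FIFO networks under window control, a logarithm barrier of one packet per link makes the convergence rate independent of the size of the network. Without it, the link prices can need time linear in the number of links to settle. The rate bound also yields a window-based counterpart of LBMP with a packet-level guarantee.

Three questions remain open. Our proofs use exponential service and propagation times, and do not cover constant ones. The bound of Theorem 6 does not improve in order when the barrier parameters exceed one, although Theorem 3 does. Finally, Theorem 8 assumes synchronized epochs, and we have no corresponding result for windows that change on every acknowledgment.

## References

[1] K. Xu, H. Liu, J. Liu, and J. Zhang, "LBMP: A Logarithm-Barrier-Based Multipath Protocol for Internet Traffic Management," *IEEE Trans. Parallel and Distributed Systems*, vol. 22, 2011.

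[2] J. He, M. Suchara, M. Bresler, J. Rexford, and M. Chiang, "Rethinking Internet Traffic Management: From Multiple Decompositions to a Practical Protocol," *Proc. ACM CoNEXT*, 2007.

[3] F.P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[4] J. Mo and J. Walrand, "Fair End-to-End Window-Based Congestion Control," *IEEE/ACM Trans. Networking*, vol. 8, 2000.

[5] L. Massoulié and J. Roberts, "Bandwidth Sharing: Objectives and Algorithms," *IEEE/ACM Trans. Networking*, vol. 10, 2002.

[6] N.S. Walton, "Proportional Fairness and Its Relationship with Multi-Class Queueing Networks," *Ann. Applied Probability*, vol. 19, 2009.

[7] J. Anselmi, B. D'Auria, and N. Walton, "Closed Queueing Networks under Congestion: Non-Bottleneck Independence and Bottleneck Convergence," arXiv:1207.0382.

[8] B. Morris, "Spectral Gap for the Zero Range Process with Constant Rate," *Ann. Probability*, vol. 34, 2006.

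[9] J. Hermon and J. Salez, "Entropy Dissipation Estimates for Inhomogeneous Zero-Range Processes," arXiv:1903.01410.

[10] J. McKenna and D. Mitra, "Integral Representations and Asymptotic Expansions for Closed Markovian Queueing Networks: Normal Usage," *Bell System Technical J.*, vol. 61, 1982.

[11] R. Bauerschmidt and T. Bodineau, "A Very Simple Proof of the LSI for High Temperature Spin Systems," *J. Functional Analysis*, vol. 276, 2019.

[12] D. Cordero-Erausquin, "Some Applications of Mass Transport to Gaussian-Type Inequalities," *Arch. Rational Mechanics and Analysis*, vol. 161, 2002.

[13] F. Ascolani, H. Lavenant, and G. Zanella, "Entropy Contraction of the Gibbs Sampler under Log-Concavity," arXiv:2410.00858.

[14] C. Villani, "Hypocoercivity," *Memoirs of the Am. Math. Soc.*, vol. 202, 2009.

[15] R. Holley and D. Stroock, "Logarithmic Sobolev Inequalities and Stochastic Ising Models," *J. Statistical Physics*, vol. 46, 1987.

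[16] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev Inequalities for Finite Markov Chains," *Ann. Applied Probability*, vol. 6, 1996.

[17] D. Wei, C. Jin, S. Low, and S. Hegde, "FAST TCP: Motivation, Architecture, Algorithms, Performance," *IEEE/ACM Trans. Networking*, vol. 14, 2006.

[18] P.L. Vo et al., "The Multi-Path Utility Maximization and Multi-Path TCP Design," arXiv:1108.3944.
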